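# Efficient bridge estimation for linear regression models with unknown feedback and ergodic errors

Claude

*Autonomous unpublished manuscript*

## Summary

Penalized least squares is in general inconsistent when the errors of a time series regression are serially dependent and the covariates react to earlier responses. This paper determines how accurately the coefficients can be estimated when neither the error law nor the feedback mechanism is known. The errors may be any stationary ergodic process with $2+\delta$ moments and finite Fisher information; they need not be mixing. The covariates are fixed in number. They comprise lagged responses and variables generated from independent unobserved shocks by an unknown smooth rule whose memory has a known bound. For stable systems satisfying a moment condition on the shocks and a relevance condition, we first derive the efficiency bound. We then construct a single estimator that attains it for every such system. Ignorance of the feedback rule costs nothing, whereas ignorance of the error law has an explicit cost. A bridge version of the estimator selects the correct covariates and attains the bound for the selected model.

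*Key words:* bridge regression; ergodic processes; Granger causality; lagged responses; local asymptotic normality; semiparametric efficiency; variable selection.

## 1. Introduction

Time series regressions often have two features at once. The errors are serially dependent, and the covariates depend on earlier outcomes, either because lagged responses are used as predictors or because prices, doses or control inputs are adjusted along the way. Penalized methods have mostly addressed the first feature. Lee, Park & Yoon (2014) prove the oracle property of the bridge estimator of Frank & Friedman (1993) under mixing errors, and use an ARMA error model to gain efficiency. They assume that the covariate and error processes are independent. Their Remark 2.2 notes that this excludes lagged responses and covariates that are Granger-caused by the response, and leaves those cases open. The obstacle is substantive: the covariates are then correlated with the current error, and least squares converges to the wrong vector.

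One remedy is to model the errors. Hatanaka (1974) treats lagged responses with autoregressive errors, while Kreiss (1987) and Steigerwald (1992) adapt to the innovation density of an ARMA model. A second remedy leaves the error spectrum free but keeps the system linear, as in Espasa & Sargan (1977) and Forssell & Ljung (1999). Efficiency is then measured against the Gaussian likelihood. More recently, Simchowitz, Boczar & Recht (2019) obtain error bounds under very general noise when the inputs are randomized, and Mikusheva & Sølvsten (2023) correct the bias that feedback causes when there are many regressors. For independent subjects observed over a finite horizon, the structural nested models of Robins (1997) allow unrestricted errors together with feedback. We know of no efficiency result for a single time series in which both the error law and the feedback are nonparametric.

The usual argument for two nonparametric components needs a convergence rate for each (Robinson 1988; Chernozhukov *et al.* 2018). Ergodicity supplies no rate. Even the marginal density cannot be estimated consistently for all ergodic processes (Adams & Nobel 1998). Undersmoothing can shift the burden to one component (Donald & Newey 1994), but under feedback the smoothing matrix depends on the shocks to which it is applied.

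The main objective of this paper is to overcome both difficulties. We show that the efficient score is
$$\sum_t\{x_t-E(x_t\mid e)\}\,\xi_t ,$$
where $e$ is the whole error path and $\xi_t$ is the location score of $e_t$ given all other errors, past and future. Under the conditions of Section 2, one estimator attains the corresponding bound. The main tool is a triangular filter that removes the error made in estimating the feedback rule while preserving a martingale structure. It needs no mixing and no lower bound on the design density.

Several ingredients come from earlier work. Testing residuals against unpredictable parts of the covariates is the g-estimation idea of Robins (1997). Reaching efficiency through a growing set of moments follows Newey (1988), and the projections in Section 2 follow Hannan (1973). Our filter is related to the predictable weights of Deshpande *et al.* (2018) and to defensive forecasting (Vovk, Takemura & Shafer 2005). Its energy inequality is of the kind used in adaptive filtering (Hassibi, Sayed & Kailath 1996), and its determinant bound goes back to Lai & Wei (1982). The bridge step uses the quadratic approximation of Wang & Leng (2007).

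Section 2 states the results, Section 3 defines the estimators and Section 4 gives examples. The Appendix contains the proofs.

## 2. Bridge estimators with feedback

We consider the model
$$Y_t=x_t^\top\beta+e_t,\qquad z_t=G(w_t,\eta_t),\qquad t=1,\dots,T. \tag{1}$$
Here $z_t\in\mathbb R^m$, and
$$w_t=(Y_{t-1},z_{t-1}^\top,\dots,Y_{t-q},z_{t-q}^\top)^\top\in\mathbb R^d,\qquad d=q(m+1).$$
The vector $x_t$ consists of $p$ specified coordinates of $o_t=(z_t^\top,w_t^\top)^\top$. The integers $p$, $m$ and $q\ge1$ are fixed and known. We observe $w_1$ and $(Y_t,z_t)$ for $t=1,\dots,T$. The shocks $\eta_t$ are unobserved. Their law, the rule $G$ and the law of $e=(e_t)_{t\in\mathbb Z}$ are unknown. Any intercept is absorbed in $e_t$. Throughout, $|\cdot|$ is the Euclidean or Frobenius norm.

We use the following regularity conditions.

**(A1)** The sequence $e$ is strictly stationary and ergodic, and $E|e_0|^{2+\delta}<\infty$ for some $\delta\in(0,2]$.

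**(A2)** There is a square integrable function $\xi_0$ of $e$ such that $E\{\partial\varphi(e)/\partial e_0\}=E\{\varphi(e)\xi_0\}$ for every smooth bounded function $\varphi$ of finitely many errors with bounded derivatives. Its shifts are denoted by $\xi_t$.

**(A3)** The shocks are i.i.d. and independent of $e$. The partial derivatives of $G(w,\eta)$ in $w$ of orders $1,\dots,d+1$ are continuous in $w$ and uniformly bounded. Moreover, $|G(w,\eta)-G(w,\eta')|\le L(\eta)+L(\eta')$ for a function $L$ with $EL(\eta_0)^4<\infty$.

**(A4)** There are $C<\infty$ and $\rho\in(0,1)$ such that any two trajectories of (1) driven by the same shocks and errors satisfy $|w_t-w_t'|\le C\rho^t|w_1-w_1'|$.

Under these conditions (1) has a stationary ergodic causal solution, and we assume that the data come from it. Let $\mathcal H_t=\sigma(w_s:s\le t)$ be the observed past. The last condition is one of relevance.

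**(A5)** For every $u\ne0$ there is $k\ge0$ such that $E(u^\top x_k\mid\mathcal H_0,z_0)\ne E(u^\top x_k\mid\mathcal H_0)$ with positive probability.

**Remark 2.1.** Condition (A2) says that the conditional density of $e_0$ given all other errors has finite expected Fisher information. Minus its logarithmic derivative is $\xi_0$. Conditions (A3) and (A4) cover stable vector autoregressions and smooth nonlinear versions of them. They do not cover every mixing covariate process, or discrete covariates whose probabilities react to the past.

**Remark 2.2.** Some bound on the memory of the feedback is unavoidable. Let $e_t=\phi e_{t-n}+\epsilon_t$ be stationary Gaussian with unit variance, and let $z_t=Y_{t-n}+\eta_t$ with standard normal shocks. Take $x_t=z_t$ and $\beta=0$. For $T\le n$ the pairs $(Y_t,z_t)$ are i.i.d. normal. They have exactly the law produced by a model with no feedback, i.i.d. errors and $\beta=\phi/2$.

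When the shocks move $z_t$ in every direction, (A5) is necessary for identification.

**Proposition 1.** *Suppose that (A1), (A3) and (A4) hold and that $E\operatorname{Var}(z_0\mid w_0)$ is nonsingular. If (A5) fails, then the same data are generated by another system satisfying (A1), (A3) and (A4), with a different coefficient vector arbitrarily close to $\beta$.*

To state the efficiency bound, put $\mu_t=E(x_t\mid e)$ and
$$\mathcal G_t=\sigma(e;\ \eta_s,\ s\le t),\qquad \Pi_ty=E(y\mid\mathcal G_t)-E(y\mid\mathcal G_{t-1}).$$
Thus $\Pi_tx_{t+k}$ is the response of the covariates at horizon $k$ to the shock at time $t$, given the error path. Define
$$U_t=\sum_{k\ge0}(\Pi_tx_{t+k})\,\xi_{t+k},\qquad \mathcal I=E(U_0U_0^\top),\qquad S_T=T^{-1/2}\sum_{t=1}^TU_t. \tag{2}$$

For $h\in\mathbb R^p$, let $P_{T,h}$ be the law of the data when the coefficient vector and the errors are
$$\beta+T^{-1/2}h\qquad\text{and}\qquad e_t-T^{-1/2}h^\top\mu_t. \tag{3}$$
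The rule $G$, the shocks and the initial state $w_1$ are left unchanged. The errors in (3) satisfy (A1) and are independent of the shocks.

**Theorem 1.** (Efficiency bound) *Suppose that (A1)–(A5) hold. Then the series in (2) converges in $L^2$, $\mathcal I$ is positive definite, and $S_T\xrightarrow{D}N(0,\mathcal I)$. Furthermore:*

(i) *For each $h$,*
$$\log\frac{dP_{T,h}}{dP_{T,0}}=h^\top S_T-\tfrac12h^\top\mathcal Ih+o_P(1).$$

(ii) *Let $\beta_T^*$ be any estimator, and let $l\ge0$ be a loss with closed, convex, symmetric sublevel sets. Then*
$$\sup_{\mathcal S}\liminf_{T\to\infty}\max_{h\in\mathcal S}E_{T,h}\,l\{\sqrt T(\beta_T^*-\beta)-h\}\ \ge\ E\,l\{N(0,\mathcal I^{-1})\},$$
*where $\mathcal S$ ranges over finite subsets of $\mathbb R^p$.*

The bound applies even to estimators that use $G$ and the law of the shocks. The next theorem attains it without them. The statistics $\hat\beta_T$ and $\hat{\mathcal I}$ are defined in Section 3 and depend only on the data and on $q$.

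**Theorem 2.** (Efficiency) *Suppose that (A1)–(A5) hold. Then*
$$\sqrt T(\hat\beta_T-\beta)=\mathcal I^{-1}S_T+o_P(1)\xrightarrow{D}N(0,\mathcal I^{-1}),\qquad \hat{\mathcal I}\xrightarrow{P}\mathcal I.$$
*Under $P_{T,h}$, the vector $\sqrt T(\hat\beta_T-\beta)-h$ has the same limit law.*

Finally, write $\beta=(\beta_1^\top,\beta_2^\top)^\top$, where $\beta_1$ has no zero coordinates and $\beta_2=0$. Let $\hat\beta^B$ be a global minimizer of
$$T(b-\hat\beta_T)^\top\hat{\mathcal I}(b-\hat\beta_T)+\lambda\sum_{j=1}^p|b_j|^\gamma. \tag{4}$$

**Theorem 3.** (Oracle property) *Suppose that (A1)–(A5) hold, $0<\gamma<1$, $\lambda T^{-1/2}\to0$ and $\lambda T^{-\gamma/2}\to\infty$. Then:*

(i) (Sparsity) *$\hat\beta_2^B=0$ with probability tending to one.*

(ii) (Asymptotic normality) *$\sqrt T(\hat\beta_1^B-\beta_1)\xrightarrow{D}N(0,\mathcal I_{11}^{-1})$, where $\mathcal I_{11}$ is the block of $\mathcal I$ corresponding to $\beta_1$.*

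The matrix $\mathcal I_{11}^{-1}$ is the bound of Theorem 1 for the model that contains only the relevant covariates.

## 3. Computational algorithms

Put $K=\lceil\log T\rceil$. We fix two sequences of smooth compactly supported functions:

- functions $\chi_1,\chi_2,\dots$ of $z$;
- functions $\varphi_1,\varphi_2,\dots$, each of an initial finite section of the arguments $(w_t,w_{t-1},\dots;r_t,r_{t+1},\dots)$.

Their linear combinations must approximate uniformly every continuous compactly supported function of the same kind. Tensor products of bump functions with rational centres and widths will do.

We scale the functions so that they and their partial derivatives up to order $d+1$ are bounded by one. Inserting zero functions if necessary, we arrange that $\varphi_j$ involves only lags and leads up to $j$, and vanishes unless $w_t\in[-j,j]^d$.

### 3.1. Filtering the covariates

**(Step 1)** Cover $[-K,K]^d$ by the cells of a grid with side $\ell=T^{-1/(2d+1)}$. Let $B(w)$ list, for each of these cells, the monomials of degree at most $d$ in $(w-\text{centre})/\ell$, multiplied by the indicator of the cell. Put $B_t=B(w_t)$, and let $\mathbf B$ have rows $B_t^\top$. Define
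$$A_t=I+\sum_{s=1}^tB_sB_s^\top,\qquad H=\mathbf BA_T^{-1}\mathbf B^\top.$$

**(Step 2)** Let $N$ be the lower triangular $T\times T$ matrix with
$$N_{ts}=B_t^\top A_t^{-1}B_s\quad(s<t),\qquad N_{tt}=\tfrac12B_t^\top A_t^{-1}B_t.$$
Let $\boldsymbol\chi$ be the $T\times K$ matrix with entries $\chi_i(z_t)$, with row $t$ set to zero if $w_t$ lies in no cell. Put
$$R=(I+\sqrt T\,N)^{-1},\qquad \hat{\mathbf n}=R^\top(I-H)\boldsymbol\chi, \tag{5}$$
and denote the rows of $\hat{\mathbf n}$ by $\hat n_t^\top$.

The matrix $(I-H)\boldsymbol\chi$ contains ordinary piecewise polynomial residuals. The factor $R^\top$ makes their estimation error negligible.

### 3.2. The efficient estimator and the bridge step

Let $r_t(b)=Y_t-x_t^\top b$. For $K<t\le T-K$, let $\Psi_t(b)$ be the vector of $\varphi_1,\dots,\varphi_K$ evaluated at $(w_t,\dots,w_{t-K};r_t(b),\dots,r_{t+K}(b))$. Let $\Psi_t^0$ be the same vector with the residual arguments set to zero. For other $t$, set both vectors to zero.

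**(Step 3)** Let $\tilde\beta$ minimize $|f(b)|$, where $f$ is the affine function
$$f(b)=T^{-1}\sum_t\hat n_t\otimes\Psi_t^0\otimes(r_t(b),\dots,r_{t+K}(b))^\top.$$

**(Step 4)** Put $\hat M_t(b)=\hat n_t\otimes\Psi_t(b)$ and $\bar M(b)=T^{-1}\sum_t\hat M_t(b)$. Compute
$$\hat D=-\frac{\partial\bar M}{\partial b^\top}(\tilde\beta),\qquad \hat\Omega=T^{-1}\sum_t\hat M_t(\tilde\beta)\hat M_t(\tilde\beta)^\top+K^{-1}I,$$
$$\hat{\mathcal I}=\hat D^\top\hat\Omega^{-1}\hat D,\qquad \hat\beta_T=\tilde\beta+\hat{\mathcal I}^{-1}\hat D^\top\hat\Omega^{-1}\bar M(\tilde\beta).$$

**(Step 5)** Minimize (4) to obtain $\hat\beta^B$.

**Remark 3.1.** The estimators are well defined with probability tending to one, and may be set to zero otherwise. The tuning sequences are chosen for the asymptotic theory. We make no claim about performance in small samples.

## 4. Examples

*Linear feedback.* Let $G(w,\eta)=\Theta w+\eta$, where the shocks have mean zero and covariance matrix $\Sigma_\eta$. Then $\Pi_0x_k=C_k\eta_0$, where the $C_k$ are the impulse response matrices of the system. Hence
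$$\mathcal I=\sum_{j,k\ge0}C_j\Sigma_\eta C_k^\top\,E(\xi_j\xi_k).$$
Only the variation of the covariates that is due to the shocks carries information. For Gaussian errors this agrees with the classical finding for flexible noise models (Forssell & Ljung 1999).

*The cost of an unknown error law.* Let $Y_t=aY_{t-1}+bz_t+e_t$ with $|a|<1$, where all $z_t$ and $e_t$ are independent standard normal. Then $\xi_t=e_t$, (A5) holds exactly when $b\neq0$, and
$$\mathcal I=\operatorname{diag}\{b^2/(1-a^2),\,1\}.$$
If the error law were known, the first entry would be $(1+b^2)/(1-a^2)$. Thus adaptation in the sense of Bickel (1982) can fail under feedback, and the loss can be arbitrarily large.

*ARMA-GARCH errors.* Let $e$ be a causal invertible ARMA process whose innovations are stationary GARCH variables $\epsilon_t=\sigma_t\upsilon_t$. Write $\sigma_t^2=c_0+\sum_{k\ge1}c_k\epsilon_{t-k}^2$, with $c_0>0$ and geometrically decaying $c_k\ge0$. Suppose that $\upsilon_t$ has a positive $C^1$ density whose logarithmic derivative $\psi$ satisfies $E(1+\upsilon_0^2)\psi(\upsilon_0)^2<\infty$.

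The derivative in $\epsilon_0$ of the log density of $\epsilon_0,\dots,\epsilon_n$ given the past is
$$\psi(\upsilon_0)/\sigma_0-\sum_{k=1}^nc_k\epsilon_0\sigma_k^{-2}\{1+\upsilon_k\psi(\upsilon_k)\}.$$
This is bounded in $L^2$ uniformly in $n$, because $c_k|\epsilon_0|/\sigma_k^2\le(c_k/c_0)^{1/2}$. The derivative in $e_0$ is an absolutely summable combination of such terms, and a weak limit point gives $-\xi_0$. So (A2) holds, and (A1) holds whenever $2+\delta$ moments exist. No mixing property has to be verified.

## 5. Appendix

Throughout, $C$ is a generic constant, $L_t=L(\eta_t)$ and $\mathcal F_t=\sigma(e_s,\eta_s:s\le t)$.

Changing one input at a time in (A4) shows that any two trajectories started at time $t_0$ satisfy
$$|o_t-o_t'|\le C\rho^{t-t_0}|w_{t_0}-w_{t_0}'|+C\sum_{s=t_0}^{t-1}\rho^{t-s}|e_s-e_s'|+C\sum_{s=t_0}^t\rho^{t-s}(L_s+L_s')1\{\eta_s\ne\eta_s'\}. \tag{6}$$
Letting $t_0\to-\infty$ gives the stationary solution. It is ergodic, because the shocks are i.i.d. and independent of $e$. The vector $o_t$ depends only on $\eta_s$ for $s\le t$ and $e_s$ for $s<t$, and
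$$|o_t|\le C\sum_{j\ge0}\rho^j(1+|e_{t-j}|+L_{t-j}),\qquad |\Pi_tx_{t+k}|\le C\rho^k(1+L_t). \tag{7}$$
Also, $\mu_t$ is a function of $e_{t-1},e_{t-2},\dots$, with Lipschitz constant $C\rho^j$ in $e_{t-j}$, and $x_t-\mu_t=\sum_{k\ge0}\Pi_{t-k}x_t$.

Since $L_t$ is independent of $e$, the $k$th term in (2) has $L^2$ norm $O(\rho^k)$. So $U_t$ is well defined. Regrouping the terms gives
$$T^{-1/2}\sum_{t=1}^T(x_t-\mu_t)\xi_t=S_T+O(T^{-1/2})\quad\text{in }L^2. \tag{8}$$

By a monotone class argument, (A2) implies that a finite block of errors, given any set of other errors, has a conditional density in the Sobolev space $W^{1,1}$. Its logarithmic derivative in $e_t$ is minus the conditional expectation of $\xi_t$ given the block and the conditioning variables. In particular,
$$E(F\xi_t)=E(\partial F/\partial e_t) \tag{9}$$
whenever $F$ is a function of the shocks and errors that is $C^1$ in $e_t$, with $|F|+|\partial F/\partial e_t|$ bounded by a square integrable variable not involving $e_t$.

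We also use the following consequence of orthogonality. If each $y_t$ is $\mathcal F_{t+k}$-measurable and $E(y_t\mid\mathcal F_{t-1})=0$, then
$$E\Big|\sum_ty_t\Big|^2\le(2k+1)\sum_tE|y_t|^2. \tag{10}$$

Let $g_i(w)=E\chi_i\{G(w,\eta_0)\}$. By (A3), the derivatives of $g_i$ up to order $d+1$ are bounded uniformly in $i$. For a smooth bounded function $\varphi$ of $(w_t,\dots,w_{t-K};e_t,\dots,e_{t+K})$ with bounded derivatives, put
$$M_t=\{\chi_i(z_t)-g_i(w_t)\}\varphi,\qquad D_t=\{\chi_i(z_t)-g_i(w_t)\}\sum_{k=0}^K\frac{\partial\varphi}{\partial e_{t+k}}x_{t+k}. \tag{11}$$
Define also
$$U_t^K=\sum_{k=0}^K(\Pi_tx_{t+k})\,E(\xi_{t+k}\mid e_s,\ s\le t+K).$$
By dominated convergence, $U_0^K\to U_0$ in $L^2$ as $K\to\infty$.

**Lemma 1.** *Under (A1)–(A5):*

(i) *$E(U_t\mid\mathcal G_{t-1})=0$ and $E(U_t\mid\mathcal F_{t-1},\eta_t)=0$.*

(ii) *$E(D_t-M_tU_t^K\mid\mathcal F_{t-1})=0$ and $ED_t=E(M_tU_t)$.*

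(iii) *Each coordinate of $U_0$ is an $L^2$ limit of linear combinations of the variables $M_0$ formed from the $\chi_i$ and $\varphi_j$.*

(iv) *Let $\varphi_j^0$ be $\varphi_j$ at time $0$ with its residual arguments set to zero. The vectors $E[\{\chi_i(z_0)-g_i(w_0)\}\varphi_j^0x_k]$ span $\mathbb R^p$, and $\mathcal I$ is positive definite.*

*Proof.* (i) The first equality follows from the definition of $\Pi_t$. For the second, $\Pi_tx_{t+k}$ does not involve $e_{t+k}$, while (9) shows that $\xi_{t+k}$ has mean zero given all shocks and all other errors.

(ii) Let $F$ be bounded and $\mathcal F_{t-1}$-measurable. The variable $FM_t\xi_{t+k}$ is $\mathcal G_t$-measurable and has mean zero given $\mathcal G_{t-1}$. Hence
$$E(FM_t\xi_{t+k}\Pi_tx_{t+k})=E(FM_t\xi_{t+k}x_{t+k})=E\Big[F\{\chi_i(z_t)-g_i(w_t)\}\frac{\partial\varphi}{\partial e_{t+k}}x_{t+k}\Big].$$
The last step is (9), since $e_{t+k}$ enters only through the explicit argument of $\varphi$. For $k\le K$, the variable $\xi_{t+k}$ on the left may be replaced by its conditional expectation given $(e_s)_{s\le t+K}$. For $k>K$ the right side vanishes. Summing over $k$ gives both claims.

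(iii) The vector $U_0$ is a function of $(z_0,w_0,e)$, and the errors before time $0$ are $\mathcal H_0$-measurable. So its coordinates are $L^2$ limits of combinations of the products $\chi_i(z_0)\varphi_j$. Now apply the contraction $y\mapsto y-E(y\mid\mathcal G_{-1})$, which fixes $U_0$.

(iv) If $u$ is orthogonal to all the stated vectors, then $E(u^\top x_k\mid\mathcal H_0,z_0)-E(u^\top x_k\mid\mathcal H_0)$ is orthogonal to every $\chi_i(z_0)\varphi_j^0$. It therefore vanishes for every $k$, and (A5) gives $u=0$.

If $u^\top U_0=0$, apply (ii) with $\varphi=\varphi_j^0\,c\sin(e_k/c)$ and let $c\to\infty$. This shows that $u$ is orthogonal to the stated vectors, so $u=0$. □

### Proof of Proposition 1

Suppose that (A5) fails for $u$. Apply $\Pi_0$ to the first equation in (1). This operator annihilates the errors and all variables dated before time $0$. By recursion,
$$\Pi_0(u^\top x_k)=\sum_{j=0}^kc_j^\top\Pi_0z_{k-j}$$
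for nonrandom vectors $c_j$.

If $c_k$ were the first nonzero one, the left side would equal $c_k^\top\{z_0-E(z_0\mid w_0)\}$, which is not almost surely zero. Its conditional expectation given $(\mathcal H_0,z_0)$ is the difference in (A5), a contradiction. So all $c_j$ vanish, and $u^\top x_t=u^\top\mu_t$.

The coefficient $\beta+cu$ and the errors $e_t-cu^\top\mu_t$ therefore give the same data. These errors satisfy (A1) and are independent of the shocks. Trajectories under $\beta+cu$ are trajectories under $\beta$ with errors shifted by $cu^\top x_t$. Hence (6) and the discrete Gronwall inequality give (A4) for small $c$. □

### Proof of Theorem 1

By Lemma 1(i), the $U_t$ are stationary ergodic square integrable martingale differences. The central limit theorem for such sequences (Billingsley 1961) gives $S_T\xrightarrow{D}N(0,\mathcal I)$.

Fix $h$. For $s\in[0,1]$, a superscript $s$ denotes the system (3) with parameter $sh$, built from the same shocks, the same $e$ and the same $w_1$. Write $\mathcal D^s$ for its data. Then
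$$Y_t^s-(x_t^s)^\top\beta=e_t+sT^{-1/2}h^\top(x_t^s-\mu_t). \tag{12}$$
By (6), uniformly in $s$ and $t\le T$,
$$E|o_t^s-o_t|^2=O(T^{-1}). \tag{13}$$

*The score of the family.* Condition on $\mathcal F_0$ and all shocks, and let $\pi\in W^{1,1}(\mathbb R^T)$ be the conditional density of $(e_1,\dots,e_T)$. Each $x_t$ is now a function of $Y_1,\dots,Y_{t-1}$. Solving (12) recursively gives $(e_1,\dots,e_T)=\mathcal E_s(Y)$.

The $t$th coordinate of $\mathcal E_s$ is $Y_t$ plus a function of earlier responses. So $\mathcal E_s$ preserves Lebesgue measure, and $Y^s$ has density $\pi\circ\mathcal E_s$.

The map $s\mapsto\mathcal E_s(Y)$ is Lipschitz, uniformly on bounded sets of $Y$. Put $v=-\partial_s\mathcal E_s$. Then $v_t$ involves only responses before time $t$. For almost every $s$, the Lipschitz property of $\mu_t$ gives
$$|v_t-T^{-1/2}h^\top(x_t^s-\mu_t)|\le CT^{-1/2}\sum_{j=1}^{t-1}\rho^{t-j}|v_j| \tag{14}$$
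at $Y=Y^s$. With (13), this yields
$$v_t=T^{-1/2}h^\top(x_t-\mu_t)+T^{-1}W_t,$$
where $W_t$ is $\sigma(\mathcal F_{t-1},\eta_t)$-measurable and bounded in $L^2$, uniformly in $s$, $t$ and large $T$.

For smooth $\pi$, the chain rule gives $\partial_s(\pi\circ\mathcal E_s)=-v^\top(\nabla\pi)\circ\mathcal E_s$. Because $\mathcal E_s$ preserves measure, the integrated identity extends to $\pi\in W^{1,1}$ by approximation, on bounded sets of $Y$. Dominated convergence removes this restriction. Thus, for every bounded measurable $F$,
$$EF(\mathcal D^s)-EF(\mathcal D^0)=\int_0^sE\{F(\mathcal D^{s'})\Lambda_{s'}\}\,ds',\qquad \Lambda_s=\sum_{t=1}^Tv_t\xi_t. \tag{15}$$

Approximate $\xi_t$ in $L^2$ by a bounded stationary variable that depends only on errors up to time $t+k$ and has mean zero given the errors before time $t$. Then (10) and the Cauchy–Schwarz inequality show that $T^{-1}\sum_tW_t\xi_t\to0$ in $L^1$. By (8),
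$$\operatorname*{ess\,sup}_s E|\Lambda_s-h^\top S_T|\to0. \tag{16}$$

*A statistic that follows the score.* By Lemma 1(iii), choose a vector $M_t^*$ of fixed finite combinations of the variables (11) with $E|M_0^*-U_0|^2\le\varepsilon^2$. Let $Z_T^\varepsilon$ be $T^{-1/2}\sum_tM_t^*$, evaluated on the data with $r_t(\beta)$ in place of $e_t$. Terms whose windows leave the sample are omitted.

Evaluate $Z_T^\varepsilon$ at $\mathcal D^s$, and expand the residual arguments about $e$ using (12).

- The leading term is a $\mathcal G_t$-martingale. By (13), it differs from its value at $s=0$ by $o(1)$ in $L^2$.
- The linear term tends to $sE(M_0^*U_0^\top)h$ in $L^1$. This follows from (13), the ergodic theorem and Lemma 1(ii). The part involving $\mu_{t+k}$ has mean zero, because it is $\chi_i(z_t)-g_i(w_t)$ times a $\mathcal G_{t-1}$-measurable variable.
- The remainder is $O(T^{-1/2})$ in $L^1$.

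All three statements are uniform in $s$. Letting $\varepsilon$ decrease slowly with $T$, we obtain a statistic $Z_T$ with
$$\sup_sE|Z_T(\mathcal D^s)-S_T-s\mathcal Ih|\to0. \tag{17}$$

*The likelihood ratio.* For $c<\infty$, define the following function of the data:
$$\omega_s=\exp(-sh^\top Z_T+\tfrac12s^2h^\top\mathcal Ih)\,1\{|Z_T|\le c\}.$$
By (15) and the product rule,
$$E(F\omega_1)(\mathcal D^1)-E(F\omega_0)(\mathcal D^0)=\int_0^1E\big[(F\omega_s)(\mathcal D^s)\{\Lambda_s-h^\top Z_T(\mathcal D^s)+sh^\top\mathcal Ih\}\big]\,ds.$$
By (16) and (17), this tends to zero uniformly over $|F|\le1$. Hence $\omega_1P_{T,h}-\omega_0P_{T,0}$ tends to zero in total variation, for every $c$. Since $Z_T(\mathcal D^0)=S_T+o_P(1)$ is tight, (i) follows.

Part (ii) is the local asymptotic minimax theorem for experiments satisfying (i) (van der Vaart & Wellner 1996, Theorem 3.11.5). □

### Proof of Theorem 2

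Put $\kappa=1/(4d+2)$ and $Q=I-R$. We write $\tilde O(c_T)$ for a quantity that is $O_P(K^Cc_T)$ for some constant $C$. The dimension $J$ of $B_t$ and the cell side satisfy
$$J\le CK^dT^{1/2-\kappa},\qquad \ell^{d+1}=T^{-1/2-\kappa}.$$

**Lemma 2.** *The matrix $Q$ is lower triangular, and its row $t$ is $\mathcal F_{t-1}$-measurable. The entry $Q_{ts}$ vanishes unless $w_s$ and $w_t$ lie in the same cell. For all $v\in\mathbb R^T$,*
$$v^\top Hv\le2v^\top Nv,\qquad |Rv|\le|v|,\qquad (Rv)^\top H(Rv)\le\frac{|v|^2}{2\sqrt T},\qquad |Qv|^2\le v^\top Qv. \tag{18}$$
*Moreover, $\operatorname{tr}N\le K^CT^{1/2-\kappa}$ and $|Q|^2\le K^CT^{1-\kappa}$ for large $T$.*

*Proof.* The structural statements hold for $N$, since each $A_t$ is block diagonal over the cells. They are inherited by $Q$.

Let $V_t=\sum_{s\le t}B_sv_s$. Since $A_t^{-1}\le A_{t-1}^{-1}$,
$$2v_t(Nv)_t=V_t^\top A_t^{-1}V_t-V_{t-1}^\top A_t^{-1}V_{t-1}\ge V_t^\top A_t^{-1}V_t-V_{t-1}^\top A_{t-1}^{-1}V_{t-1}.$$
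Summing over $t$ gives the first inequality in (18).

For $y=Rv$ we have $v=y+\sqrt TNy$, and so
$$v^\top y\ge|y|^2+\tfrac12\sqrt T\,y^\top Hy.$$
This gives the second inequality. It gives the third because $|v||y|-|y|^2\le|v|^2/4$. It gives the fourth because $y^\top(v-y)\ge0$.

Next, $2N_{tt}=1-\det A_{t-1}/\det A_t$, so that
$$2\operatorname{tr}N\le\log\det A_T\le J\log(1+CT).$$
Finally, summing the fourth inequality over the coordinate vectors gives $|Q|^2\le\operatorname{tr}Q\le\sqrt T\operatorname{tr}N$. □

Let $n_t$ have coordinates $\chi_i(z_t)-g_i(w_t)$, $i\le K$, if $w_t$ lies in a cell, and let $n_t=0$ otherwise. Let $\mathbf n$ have rows $n_t^\top$. Then $E(n_t\mid\mathcal G_{t-1})=0$.

**Lemma 3.** *We have $|\hat{\mathbf n}-R^\top\mathbf n|=\tilde O(T^{-\kappa/2})$ and $|\hat{\mathbf n}-\mathbf n|^2=\tilde O(T^{1-\kappa})$.*

*Proof.* Consider one column $\chi$ of $\boldsymbol\chi$ and the corresponding column $n$ of $\mathbf n$. Taylor expansion of $g_i$ in each cell gives
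$$\chi=\mathbf B\theta+\zeta+n,\qquad|\theta|^2\le CJ,\qquad|\zeta|^2\le CT\ell^{2d+2}=CT^{-2\kappa}.$$
Since $(I-H)\mathbf B=\mathbf BA_T^{-1}$,
$$(I-H)\chi-n=\mathbf BA_T^{-1}c+(I-H)\zeta,\qquad c=\theta-\mathbf B^\top n.$$
For a unit vector $v$, the Cauchy–Schwarz inequality and (18) give
$$|c^\top A_T^{-1}\mathbf B^\top Rv|^2\le\frac{c^\top A_T^{-1}c}{2\sqrt T}\le\frac{|\theta|^2+n^\top Hn}{\sqrt T}.$$
The off-diagonal terms of $n^\top Nn$ have mean zero, so
$$E\,n^\top Hn\le2E\,n^\top Nn\le8E\operatorname{tr}N.$$
Also $|R^\top(I-H)\zeta|\le|\zeta|$. Therefore $E|R^\top\{(I-H)\chi-n\}|^2\le K^CT^{-\kappa}$. Summing over the $K$ columns proves the first claim.

For the second, apply (10) to $\sum_tQ_{ts}n_t$ for each $s$. This gives $E|Q^\top\mathbf n|^2\le4KE|Q|^2$, and Lemma 2 applies. □

We now prove the theorem in four steps.

*Step 1: the preliminary estimator.* Suppose that each $v_t$ is $\mathcal G_{t-1}$-measurable and $E|v|^2\le CT$. Then $(Rv)_t$ is also $\mathcal G_{t-1}$-measurable, and $|Rv|\le|v|$. By Lemma 3,
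$$T^{-1/2}\sum_t\hat n_tv_t=T^{-1/2}\sum_tn_t(Rv)_t+\tilde O(T^{-\kappa/2}). \tag{19}$$
The first term on the right is a martingale with second moment $O(K)$. These bounds hold simultaneously for any collection of $K^C$ such sequences.

Taking for $v_t$ the coordinates of $\Psi_t^0e_{t+k}$ gives $|f(\beta)|=\tilde O(T^{-1/2})$. By Lemma 3 and the ergodic theorem, each fixed row of $-\partial f/\partial b^\top$ converges in probability to the transpose of the corresponding vector in Lemma 1(iv). Finitely many of these vectors span $\mathbb R^p$. So the smallest singular value of this matrix is bounded away from zero with probability tending to one, and
$$|\tilde\beta-\beta|=\tilde O(T^{-1/2}). \tag{20}$$

*Step 2: the weights are nearly functions of the errors.* From now on $M_t=n_t\otimes\Psi_t(\beta)$, and $D_t$ is the corresponding $K^2\times p$ matrix with rows given by (11). Put
$$D^\circ=T^{-1}\sum_tD_t,\qquad\Omega^\circ=T^{-1}\sum_tM_tM_t^\top+K^{-1}I.$$
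By (7), $\sum_t|x_t|^2=O_P(T)$ and $\max_{t\le T}|x_t|=O_P(T^{1/(2+\delta)})$. Together with (20) and Lemma 3, the Cauchy–Schwarz inequality gives, for some $\kappa'\in(0,1/2)$,
$$|\hat\Omega-\Omega^\circ|+\sup_{b\in[\beta,\tilde\beta]}\Big|\frac{\partial\bar M}{\partial b^\top}(b)+D^\circ\Big|=\tilde O(T^{-\kappa'}). \tag{21}$$

Replace one shock $\eta_s$ by an independent copy. By (6), each entry of $D_t$ or $M_tM_t^\top$ changes by at most
$$CK^C\Big(1+\sum_{k=0}^K|x_{t+k}|\Big)(L_s+L_s')\,\rho^{\max(t-K-s,\,0)}\,1\{s\le t+K\}.$$
Here we use that $\Psi_t$ vanishes when $w_t$ lies in no cell, so the indicator in $n_t$ plays no role. By (7) and (A3), the products $|x_{t+k}|(L_s+L_s')$ are bounded in $L^2$.

The Efron–Stein inequality bounds the variance of a function of independent variables by the sum of the expected squared changes under such replacements. Applied conditionally on $e$, it gives
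$$|D^\circ-E(D^\circ\mid e)|+|\Omega^\circ-E(\Omega^\circ\mid e)|=\tilde O(T^{-1/2}).$$
By Lemma 1(ii) and (10), $D^\circ-T^{-1}\sum_tM_t(U_t^K)^\top$ has $L^2$ norm $O(K^CT^{-1/2})$. Define
$$a=\{E(\Omega^\circ\mid e)\}^{-1}E\Big\{T^{-1}\sum_tM_t(U_t^K)^\top\,\Big|\,e\Big\}.$$
Both $\hat\Omega$ and $E(\Omega^\circ\mid e)$ have eigenvalues at least $K^{-1}$. It follows that
$$|\hat\Omega^{-1}\hat D-a|=\tilde O(T^{-\kappa'}). \tag{22}$$

*Step 3: the weights reproduce the efficient score.* The matrix $a$ minimizes
$$\mathcal C(c)=E\Big\{T^{-1}\sum_{t=1}^T|c^\top M_t-U_t^K|^2\,\Big|\,e\Big\}+K^{-1}|c|^2.$$
By Lemma 1(iii), a fixed $c$ with finitely many nonzero entries makes $\limsup_TE\,\mathcal C(c)$ arbitrarily small. Hence $E\,\mathcal C(a)\to0$, and so
$$T^{-1}\sum_tE|a^\top M_t-U_t|^2\to0,\qquad E|a|^2=o(K). \tag{23}$$
By (21)–(23) and the ergodic theorem,
$$\hat{\mathcal I}=a^\top\Omega^\circ a+o_P(1)\xrightarrow{P}\mathcal I.$$

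Expand $\bar M(\tilde\beta)$ about $\beta$ and use (19)–(22). We obtain
$$\hat{\mathcal I}\sqrt T(\hat\beta_T-\beta)=T^{-1/2}\sum_ta^\top\{n_t\otimes(R\Psi)_t\}+o_P(1), \tag{24}$$
where $(R\Psi)_t=\sum_sR_{ts}\Psi_s(\beta)$.

Because $a$ is a function of $e$, the variables $a^\top M_t-U_t$ are $\mathcal G_t$-martingale differences. So (23) gives $T^{-1/2}\sum_ta^\top M_t=S_T+o_P(1)$. It remains to show that $R$ may be dropped from (24).

*Step 4: the filter loses no information.* We treat one coordinate of $U_t$ and the corresponding column of $a$, keeping the same notation. Write $a^\top M_t=\alpha_t^\top n_t$. The vector $\alpha_t\in\mathbb R^K$ is $\mathcal G_{t-1}$-measurable, and $E\sum_t|\alpha_t|^2=O(K^2T)$ by (23).

Let $\Sigma_t=E(n_tn_t^\top\mid\mathcal G_{t-1})$, which is a function of $w_t$. For sequences of $\mathcal G_{t-1}$-measurable vectors define
$$\langle\alpha,\alpha'\rangle=T^{-1}E\sum_t\alpha_t^\top\Sigma_t\alpha_t'=T^{-1}E\sum_t(\alpha_t^\top n_t)(\alpha_t'^\top n_t),$$
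with seminorm $\|\cdot\|$. Dropping $R$ changes (24) by the martingale $T^{-1/2}\sum_t(Q\alpha)_t^\top n_t$, whose second moment is $\|Q\alpha\|^2$. We show that this tends to zero.

Let $\bar\Sigma_t$ be $\Sigma_t$ evaluated at the centre of the cell containing $w_t$, or zero if there is no such cell. By (A3), $|\Sigma_t-\bar\Sigma_t|\le CK\ell$. Since $Q$ acts within cells, it commutes with multiplication by $\bar\Sigma_t^{1/2}$. Apply the last inequality in (18) to each coordinate of $\bar\Sigma_t^{1/2}\alpha_t$, and note that it also implies $|Qv|\le|v|$. This gives
$$\|Q\alpha\|^2\le\langle\alpha,Q\alpha\rangle+O(K^3\ell). \tag{25}$$

Given $\varepsilon>0$, use Lemma 1(iii) to choose a fixed finite combination $\alpha_t^{*\top}n_t$ within $\varepsilon$ of $U_t$ in $L^2$. Put
$$\alpha_t^\circ=\alpha_t^*-E(\alpha_t^*\mid\mathcal F_{t-1}).$$
The variable $\alpha_t^{\circ\top}n_t$ is obtained from $\alpha_t^{*\top}n_t$ by subtracting its conditional mean given $(\mathcal F_{t-1},\eta_t)$. By Lemma 1(i), it too is within $\varepsilon$ of $U_t$. Hence (23) gives $\|\alpha-\alpha^\circ\|\le\varepsilon+o(1)$.

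The vectors $y_t=\Sigma_t\alpha_t^\circ$ are bounded by $CK$. They are $\mathcal F_{t+k}$-measurable for a fixed $k$, and $E(y_t\mid\mathcal F_{t-1})=0$. By (10) and Lemma 2,
$$E\sum_s\Big|\sum_tQ_{ts}y_t\Big|^2\le CK^CT^{1-\kappa}.$$
Consequently, by the Cauchy–Schwarz inequality,
$$\langle\alpha^\circ,Q\alpha\rangle=T^{-1}E\sum_s\alpha_s^\top\sum_tQ_{ts}y_t=O(K^CT^{-\kappa/2}).$$
Substitution in (25) yields
$$\|Q\alpha\|^2\le\{\varepsilon+o(1)\}\|Q\alpha\|+o(1).$$
Since $\varepsilon$ is arbitrary, $\|Q\alpha\|\to0$.

Thus the right side of (24) is $S_T+o_P(1)$, which proves the expansion. The statement under $P_{T,h}$ follows from Theorem 1(i) and Le Cam's third lemma. □

### Proof of Theorem 3

The argument follows Knight & Fu (2000). Put $Z=\sqrt T(\hat\beta_T-\beta)$ and $u=\sqrt T(\hat\beta^B-\beta)$. For real $b$ and $c\ne0$ we have $|c|^\gamma-|b|^\gamma\le|c|^{\gamma-1}|b-c|$. Comparing (4) at $\hat\beta^B$ and at $\beta$ therefore gives
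$$(u-Z)^\top\hat{\mathcal I}(u-Z)\le Z^\top\hat{\mathcal I}Z+C\lambda T^{-1/2}|u|.$$
By Theorem 2, $u=O_P(1)$.

Replacing the block $u_2$ by zero increases the quadratic term by at most $O_P(1)|u_2|$. It decreases the penalty by at least $\lambda T^{-\gamma/2}|u_2|^\gamma$. Since $\lambda T^{-\gamma/2}\to\infty$, minimality forces $u_2=0$ with probability tending to one. This proves (i).

With probability tending to one, no coordinate of $\hat\beta_1^B$ is zero. The first order condition then reads
$$\hat{\mathcal I}_{11}u_1=(\hat{\mathcal I}Z)_1+O_P(\lambda T^{-1/2})=(S_T)_1+o_P(1).$$
The right side converges in distribution to $N(0,\mathcal I_{11})$, which proves (ii). □
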